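# A short proof of the uniform rate for the conditional density estimate in the single functional index model, under corrected assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note concerns the kernel estimate of the density of a real response given one projection of a Hilbert-valued covariate, for independent data. We give a short, self-contained proof of the pointwise and uniform almost complete rates stated by Attaoui, Laksaci and Ould-Saïd (2011). One elementary exponential bound, applied to one sum with negative mean, replaces the separate study of the numerator, the denominator and the discretization errors. The uniform statement is false under its printed hypotheses, so we amend them. The Hölder condition must extend beyond the set of estimation points, the mean kernel weight must be at least of the order of the small ball probability, that probability must vanish with the radius, and the covariate must satisfy a tail condition, which bounded and Gaussian covariates do. Counterexamples show that none of these amendments can be deleted. The rate and the bandwidth and entropy conditions are unchanged.

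**Key words:** Conditional density, functional single index, almost complete convergence, exponential inequality, bracketing.

## 1 Introduction

A single functional index model explains a response $Y$ by a curve $X$ through one projection $\langle X,\theta\rangle$. The direction $\theta$ is usually unknown, so one needs estimates that converge uniformly in $\theta$. For the conditional density, such a rate is the main result (Theorem 3.2) of Attaoui et al. (2011). It builds on the pointwise theory of Ferraty et al. (2006) and the uniform theory of Ferraty et al. (2010). Kadiri et al. (2022) extended it to censored data.

The original proof treats the numerator and the denominator of the estimate separately. It splits the first into seven terms and the second into five, applies Bernstein's inequality repeatedly, shows that the denominator stays away from zero, and imports the bias bound. For finite-dimensional covariates, related rates are obtained by Einmahl and Mason (2005), Escanciano et al. (2014) and Escanciano (2020). These rest on Talagrand's inequality or on maximal inequalities for empirical processes.

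Our aim is a proof that needs none of these steps. A large error anywhere in a small cell of parameters forces one explicit sum of independent variables to be nonnegative. The summands have negative mean, so Markov's inequality makes this event unlikely, and a union bound over the cells finishes the proof. The bias and the discretization error only perturb the mean of the summand. The denominator is never estimated.

The ingredients are classical. Reading the deviation of an estimate from the sign of its estimating equation is standard for M-estimates (Huber, 1964). Dominating a neighbourhood of parameters by one function with negative mean goes back to Wald (1949). The exponential bound is the method of Chernoff (1952); for large deviations of kernel ratios see Louani (1999) and Louani and Ould Maouloud (2011). Brackets indexed by a direction and a value of the projection appear in Escanciano (2020). Our contribution is to combine these ideas into an elementary proof of the present rate, and to correct its hypotheses.

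We do not prove the theorem under its hypotheses exactly as printed, because Section 4.3 shows that version to be false. We widen the range of the Hölder condition and add three conditions, (A1)–(A3), on the mean kernel weight, the small ball function at zero and the tail of $\|X\|$. Each supplies a bound that the original argument uses without stating it. With these amendments we obtain the full conclusion. For bounded or Gaussian $X$, among other cases, the entropy of the set of curves can even be replaced by $\log n$ in the rate.

Section 2 defines the estimate, and Section 3 derives the theorems from three short lemmas. Section 4 contains an application, an extension and the counterexamples. The lemmas are proved in Section 5.

## 2 Model

Let $\mathcal F$ be a real Hilbert space and let $(X_i,Y_i)_{1\le i\le n}$ be independent copies of a pair $(X,Y)$ with values in $\mathcal F\times\mathbb R$. For $\theta\ne0$, let $f(\theta,\cdot,x)$ be the conditional density of $Y$ given $\langle X,\theta\rangle=\langle x,\theta\rangle$. It depends on $x$ only through $\langle x,\theta\rangle$. Given kernels $K,H$ and bandwidths $h_K,h_H\to0$, its estimate is

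$$
\hat f(\theta,y,x)=\frac{\sum_{i=1}^nK\big(\langle x-X_i,\theta\rangle/h_K\big)\,H\big((y-Y_i)/h_H\big)}{h_H\sum_{i=1}^nK\big(\langle x-X_i,\theta\rangle/h_K\big)},\qquad 0/0=0 .
$$

For $p=(\theta,y,x)$ we write $f_p=f(\theta,y,x)$, $\hat f_p=\hat f(\theta,y,x)$ and

$$
Z_p=\langle x-X,\theta\rangle,\qquad K_p=K(Z_p/h_K),\qquad H_p=H\big((y-Y)/h_H\big).
$$

An extra subscript $i$ means that $(X,Y)$ is replaced by $(X_i,Y_i)$. We write $T_n=O_{a.co.}(u_n)$ if $\sum_n\mathbb P(|T_n|>Au_n)<\infty$ for some $A$. For suprema, $\mathbb P$ may be read as outer probability.

## 3 Main results

For a sign $\sigma=\pm1$, a margin $t\in(0,1]$ and a level $a\in\mathbb R$, put

$$
V_p(a)=K_p\,\{\sigma(H_p-h_Ha)-h_Ht\}.
$$

The kernel $K$ will be nonnegative. Therefore, even when all the weights vanish,

$$
\sum_{i=1}^nV_{p,i}(a)=h_H\Big(\sum_{i=1}^nK_{p,i}\Big)\{\sigma(\hat f_p-a)-t\}.
$$

In particular,

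$$
\sigma(\hat f_p-a)>t\quad\Longrightarrow\quad\sum_{i=1}^nV_{p,i}(a)\ge0. \tag{1}
$$

Below, $c$ and $C$ are positive constants that may change from line to line. They never depend on $n$, $p$, $\sigma$, $t$ or on the multiplier $A$ chosen in the proofs.

### 3.1 Pointwise almost complete convergence

Fix $p=(\theta,y,x)$ and consider the following conditions.

**(H1)** $\phi_{\theta,x}(h):=\mathbb P(|Z_p|<h)>0$ for all $h>0$.

**(H2)** There are $b_1,b_2,\eta>0$ such that, for $\|x'-x\|\le\eta$ and $y'\in\mathbb R$,
$$|f(\theta,y',x')-f(\theta,y,x)|\le C\big(\|x'-x\|^{b_1}+|y'-y|^{b_2}\big).$$

**(H3)** $K$ is nonnegative, bounded, and zero outside $[-1,1]$.

**(H4)** $H$ is bounded, $\int H=1$ and $\int|s|^{b_2}|H(s)|\,ds<\infty$.

**(H5)** $\log n/(nh_H\phi_{\theta,x}(h_K))\to0$.

**Comments on the assumptions.** These follow Attaoui et al. (2011), except that $y'$ in (H2) is not confined to a compact set, since the bias involves every response value reached by $H$. The lower bound on $\mathbb EK_p$ in the next theorem is automatic when $K\ge c$ on $(-1,1)$.

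**Theorem 3.1** *Assume (H1)–(H5), and that $\mathbb EK_p\ge c\,\phi_{\theta,x}(h_K)$ for large $n$. Then*

$$
|\hat f_p-f_p|=O(h_K^{b_1})+O(h_H^{b_2})+O_{a.co.}\left(\sqrt{\frac{\log n}{nh_H\phi_{\theta,x}(h_K)}}\right).
$$

We use two lemmas, which also serve in the uniform case. Put $\beta_n=h_K^{b_1}+h_H^{b_2}$ and $\mu_p=h_H\,\mathbb EK_p$.

**Lemma 3.1** *Under (H2)–(H4), we have $f_p\le C$ and, for large $n$,*

$$
|V_p(f_p)|\le C,\qquad \mathbb EV_p(f_p)\le-(t-C\beta_n)\mu_p,\qquad \mathbb E\big[V_p(f_p)^2\big]\le C\mu_p .
$$

*This holds uniformly over any set of points $p$ that share the constants of (H2) and have $\|\theta\|$ bounded away from zero.*

**Lemma 3.2** *Let $W_1,\dots,W_n$ be independent copies of $W$. Suppose that $|W|\le B$, $\mathbb EW\le-tm$ and $\mathbb EW^2\le Bm$, where $B,m>0$ and $0<t\le1$. Then*

$$
\mathbb P\Big(\sum_{i=1}^nW_i\ge0\Big)\le\exp\Big(-\frac{nmt^2}{4B}\Big).
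$$

**Proof of Theorem 3.1.** Take $t=A\big(\beta_n+\sqrt{\log n/(nh_H\phi_{\theta,x}(h_K))}\big)$, which tends to zero. For large $A$ and then large $n$, Lemma 3.1 allows us to apply Lemma 3.2 with $W=V_p(f_p)$ and $m=\mu_p/2$. Using (1) for both signs gives $\mathbb P(|\hat f_p-f_p|>t)\le2n^{-cA^2}$. This is summable when $A$ is large. ∎

### 3.2 Uniform almost complete convergence

Let $\mathcal C\subset\mathbb R$ be compact. Let $S_{\mathcal F}\subset\mathcal F$ and $\Theta_{\mathcal F}\subset\mathcal F\setminus\{0\}$ be nonempty sets, covered respectively by $d_n^S$ and $d_n^\Theta$ balls of radius $r_n=O(\log n/n)$. In particular, both sets are bounded. Put $\mathcal P=\Theta_{\mathcal F}\times\mathcal C\times S_{\mathcal F}$ and $\psi_n=\log d_n^S+\log d_n^\Theta$.

**(U1)** There is a positive differentiable function $\phi$, with $\phi'\le C$ near zero, such that $c\,\phi(h)\le\phi_{\theta,x}(h)\le C\phi(h)$ for all $\theta\in\Theta_{\mathcal F}$ and $x\in S_{\mathcal F}$.

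**(U2)** (H2) holds at every $p\in\mathcal P$, with the same constants.

**(U3)** $K$ satisfies (H3) and is Lipschitz on $\mathbb R$.

**(U4)** $H$ satisfies (H4) and is Lipschitz on $\mathbb R$.

**(U5)** For some $\gamma\in(0,1)$ and $\beta>1$, we have $n^\gamma h_H\to\infty$, $\sum_nn^{(3\gamma+1)/2}(d_n^Sd_n^\Theta)^{1-\beta}<\infty$ and, for large $n$,
$$\frac{(\log n)^2}{nh_H\phi(h_K)}<\psi_n<\frac{nh_H\phi(h_K)}{\log n}.$$

Apart from the range of $(x',y')$ in (U2), these ask no more than the original assumptions. Define

$$
\varepsilon_n=\sqrt{\frac{\psi_n}{nh_H\phi(h_K)}},\qquad \rho_n=\beta_n+\varepsilon_n,\qquad \delta_n=h_H\,\phi(h_K)\,\rho_n .
$$

The three added conditions are as follows.

**(A1)** $\mathbb EK_p\ge c\,\phi(h_K)$ for all $p\in\mathcal P$ and all large $n$.

**(A2)** $\phi(h)\to0$ as $h\to0$.

**(A3)** For some $C_0$ and all large $n$, $\ \mathbb P(r_n\|X\|>C_0\delta_n)\le C_0\delta_n$.

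The terms of the series in (U5) tend to zero, so $\log n\le C\psi_n$. The only consequences of (U5) that we use are that, for large $n$,

$$
\log(nd_n^\Theta)\le C\psi_n,\qquad \varepsilon_n^2\le C/\log n,\qquad nh_H\ge1. \tag{2}
$$

They give $\rho_n\to0$ and

$$
\delta_n\ge\frac{\psi_n}{n\varepsilon_n}\ge\frac{c(\log n)^{3/2}}{n}. \tag{3}
$$

**Remark 3.1** Conditions (A1) and (A2) hold if $K(0)>0$ and $\phi(h)$ is of the order of a positive power of $h$. This covers projections whose densities are uniformly bounded above and below near the points $\langle x,\theta\rangle$.

By (3), $\delta_n/r_n\ge c\sqrt{\log n}$ and $\delta_n\ge1/n$ for large $n$. Markov's inequality then gives (A3) whenever $\mathbb Ee^{a\|X\|^2}<\infty$ for some $a>0$. So bounded and Gaussian covariates satisfy (A3) for every bandwidth allowed by (U5). If $nh_H\phi(h_K)\ge n^a$ for some $a>0$, the moment condition $\mathbb E\|X\|^{2/a}<\infty$ is enough.

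**Theorem 3.2** *Under (U1)–(U5) and (A1)–(A3),*

$$
\sup_{\theta\in\Theta_{\mathcal F}}\sup_{x\in S_{\mathcal F}}\sup_{y\in\mathcal C}\big|\hat f(\theta,y,x)-f(\theta,y,x)\big|
=O(h_K^{b_1})+O(h_H^{b_2})+O_{a.co.}\left(\sqrt{\frac{\log d_n^S+\log d_n^\Theta}{nh_H\phi(h_K)}}\right).
$$

Partition $\mathcal P$ into nonempty *cells* according to three labels: the first covering ball that contains $\theta$, the integer $\lfloor n^2\langle x,\theta\rangle\rfloor$, and the integer $\lfloor n^2y\rfloor$. There are at most $Cn^4d_n^\Theta$ cells. One further lemma is needed.

**Lemma 3.3** *Under the assumptions of Theorem 3.2, for large $n$, the bounds of Lemma 3.1 hold uniformly on $\mathcal P$. Moreover, for each $q\in\mathcal P$ there is a function $R_q$ of $X$, with $0\le R_q\le C$ and $\mathbb ER_q\le C\delta_n$, such that*

$$
V_p(f_q)\le V_q(f_q)+R_q\qquad\text{for every } p \text{ in the cell of } q .
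$$

**Proof of Theorem 3.2.** Let $t=A\rho_n$, so that $t\le1$ for large $n$. Fix a sign $\sigma$ and a cell $Q$. Since $f$ is bounded on $\mathcal P$, we can choose a nonrandom point $q\in Q$ with

$$
\sigma f_q\le\inf_{p\in Q}\sigma f_p+t .
$$

With this choice, no continuity of $f$ in $\theta$ is needed. Put $W=V_q(f_q)+R_q$.

Suppose that $\sigma(\hat f_p-f_p)>2t$ for some $p\in Q$. Then $\sigma(\hat f_p-f_q)>t$, so (1) and Lemma 3.3 give

$$
\sum_{i=1}^nW_i\ \ge\ \sum_{i=1}^nV_{p,i}(f_q)\ \ge\ 0 .
$$

By (A1), $\mu_q\ge c\,h_H\phi(h_K)$, and hence $\delta_n\le C\rho_n\mu_q$. For large $A$, Lemmas 3.1 and 3.3 therefore give

$$
|W|\le C,\qquad \mathbb EW\le-(t-C\rho_n)\mu_q\le-t\mu_q/2,\qquad \mathbb EW^2\le C\mu_q+C\delta_n\le C\mu_q .
$$

By Lemma 3.2, $\mathbb P(\sum_iW_i\ge0)\le e^{-cn\mu_qt^2}\le e^{-cA^2\psi_n}$. Summing over the two signs and the cells, we obtain

$$
\mathbb P\Big(\sup_{p\in\mathcal P}|\hat f_p-f_p|>2A\rho_n\Big)\le Cn^4d_n^\Theta\,e^{-cA^2\psi_n}.
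$$

By (2), for a large fixed $A$, the right side is at most $n^{-2}$ for all large $n$. ∎

The cells do not use the covering of $S_{\mathcal F}$, which gives a sharper rate.

**Corollary 3.1** *Assume (U1)–(U5), (A1) and (A2).*

*(i) If (A3) holds with $\log(nd_n^\Theta)$ in place of $\psi_n$, as it does for bounded or Gaussian $X$, then the conclusion of Theorem 3.2 holds with $\log n$ in place of $\log d_n^S$.*

*(ii) If $\Theta_{\mathcal F}$ is a single point, the conclusion holds without (A3), and with $\log n$ in place of $\log d_n^S+\log d_n^\Theta$.*

**Proof.** The relations (2) remain true when $\psi_n$ is replaced by $\log(nd_n^\Theta)$, and this proves (i). For (ii), take $d_n^\Theta=1$ in (i). Condition (A3) is used only in the proof of Lemma 3.3, to bound $\langle X,\theta-\theta'\rangle$, which is now zero. ∎

## 4 Some applications and comments

Nothing in this section is needed for the proofs of the results above.

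### 4.1 The conditional mode

Let $M_\theta(x)$ and $\hat M_\theta(x)$ maximize $f(\theta,\cdot,x)$ and $\hat f(\theta,\cdot,x)$ over $\mathcal C$. The second is the modal predictor of the response at the curve $x$.

**Corollary 4.1** *Under the assumptions of Theorem 3.2, suppose that for some $j>0$,*
$$f(\theta,M_\theta(x),x)-f(\theta,y,x)\ge c\,|y-M_\theta(x)|^j\quad\text{on }\mathcal P.$$
*Then $\sup_{\theta,x}|\hat M_\theta(x)-M_\theta(x)|=O_{a.co.}(\rho_n^{1/j})$.*

**Proof.** At $y=\hat M_\theta(x)$, the left side is at most $2\sup_{\mathcal P}|\hat f_p-f_p|$. ∎

### 4.2 Kernels with a jump

The Lipschitz condition on $K$ is sometimes imposed only on $[-1,1]$, which admits the uniform kernel. Theorem 3.2 remains true for such kernels provided that

$$
\mathbb P\big(\big||Z_q|-h_K\big|\le s\big)\le Cs\qquad(q\in\mathcal P,\ 0<s<h_K). \tag{4}
$$

This holds if the derivative bound of (U1) applies to the functions $\phi_{\theta,x}$ themselves.

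To see this, add $C\,\mathbf 1\{||Z_q|-h_K|\le C_1\delta_n\}$ to $R_q$ in the proof of Lemma 3.3, with $C_1$ as in (5) below. By (4), this term has mean at most $C\delta_n$. When it vanishes and (5) holds, $Z_p$ and $Z_q$ are both inside or both outside $[-h_K,h_K]$, so the Lipschitz bound applies as before.

### 4.3 On the amended assumptions

We show that no amendment can simply be deleted. We do not claim that they are the weakest possible. In all the examples, $H(s)=(1-|s|)_+$, $S_{\mathcal F}=\{0\}$ and $d_n^S=d_n^\Theta=2n$, and (U5) holds with $\gamma=1/2$ and $\beta=3$.

**Example 1 (the range in (U2)).** The printed Hölder condition compares only points of $S_{\mathcal F}\times\mathcal C$. For singletons it therefore holds with $b_1=b_2=2$. Take $\mathcal F=\mathbb R$, $\Theta_{\mathcal F}=\mathcal C=\{1\}$, $K=H$, $h_K=n^{-1/10}$ and $h_H=n^{-1/4}$. Let $X$ be uniform on $[0,1]$, and let $Y-X$ be standard normal and independent of $X$.

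The function $x\mapsto f(1,1,x)$ has a positive derivative at $0$. So, given the $X_i$, the error has mean of exact order $h_K$ and standard deviation $O((nh_Kh_H)^{-1/2})$, with probability tending to one. The error is thus of order $n^{-1/10}$, while the printed theorem predicts $O(n^{-1/5})$.

In the next two examples, $\mathcal C=\{0\}$ and $Y$ is standard normal and independent of $X$. Thus (U2) holds with $b_1=b_2=1$, and $f_p=(2\pi)^{-1/2}$.

**Example 2 (without (A1)).** Take $\mathcal F=\mathbb R$, $\Theta_{\mathcal F}=\{1\}$ and $X=\min(1,1/T)$, with $T$ standard exponential. We may take $\phi(h)=e^{-1/h}$. Let

$$
K(u)=e^{-1/(1-|u|)}\,\mathbf 1\{|u|<1\},\qquad h_K^{-1}=\tau=\log n-4\log\log n,\qquad h_H=1/\log n .
$$

The number $\nu$ of observations with $T_i>\tau$ is equivalent in probability to $(\log n)^4$. Given $\nu$, their excesses $L_i=T_i-\tau$ are independent standard exponentials, and their weights are $e^{-1-\tau/L_i}$.

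The largest excess $L$ is $O_{\mathbb P}(\log\log n)$, and its distance $\Delta$ from the second largest is standard exponential. All the other observations together therefore carry a share of the weight of at most $\nu e^{-\tau\Delta/L^2}=o_{\mathbb P}(h_H)$. The dominant observation has $H_{p,i}=0$ with probability tending to one. Hence $\hat f_p\to0$ in probability, and the estimate is inconsistent.

**Example 3 (without (A3), (A2) or (4)).** Let $(e_k)_{k\ge0}$ be an orthonormal basis of $\mathcal F=\ell^2$, let $h_H=n^{-1/4}$, and take

$$
\Theta_{\mathcal F}=\Big\{e_0+\sum_{k\ge1}s_k2^{-k}e_k:\ s_k=\pm1\Big\}.
$$

Fixing the first $\lceil\log_2n\rceil$ signs covers this set by at most $2n$ balls of radius $1/n$. Take four independent variables: a fair sign $\xi$, a uniform variable $U$ on $[-1,1]$, an integer $N$ with $\mathbb P(N\ge k)=k^{-1/20}$, and $D$ with $\mathbb P(D=2^{-k})=2^{-k}$, for $k\ge1$. Consider three designs, each with two auxiliary events $G$ and $G'$.

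| | Only (A3) fails | Only (A2) fails | $K$ jumps and (4) fails |
|---|---|---|---|
| $X$ | $(U-1)e_0+2^N\xi e_N$ | $-2^{-N}e_0+\xi e_N$ | $D(e_0-\xi e_N)$ |
| $\langle X,\theta\rangle$ | $U-1+s_N\xi$ | $2^{-N}(s_N\xi-1)$ | $D(1-2^{-N}s_N\xi)$ |
| $\phi(h)$ | $h/(1+h)$ | $1$ | $h/(1+h)$ |
| $K$ | $H$ | $H$ | $\mathbf 1_{[-1,1]}$ |
| $h_K$ | $n^{-1/4}$ | $2^{-n^3}$ | $2^{-\lceil(\log_2n)/4\rceil}$ |
| $G$ | $\lvert U\rvert\le h_K/2$ | $N\le n^3$ | $D=h_K$ |
| $G'$ | $\lvert U\rvert\le h_K$ | the sure event | $D\le2h_K$ |

In each design the predicted rate is $n^{-1/4}\sqrt{\log n}$, and the following facts hold.

- On $G$, we have $K_p\ge1/2$ if $s_N=\xi$, and $K_p=0$ otherwise.
- Outside $G'$, we have $K_p=0$ for every $\theta$.
- $\mathbb P(G,\ N\ge n^2)\ge cn^{-1/10}\,\mathbb P(G')$ and $\mathbb P(G')\ge cn^{-1/4}$.

Let $I$ be the set of observations that satisfy $G$, $N_i\ge n^2$ and $|Y_i|>1$. By Chebyshev's inequality, with probability tending to one, $|I|\ge cn^{9/10}\mathbb P(G')$ and at most $2n\mathbb P(G')$ observations satisfy $G'$. The probability that a value $k\ge n^2$ occurs twice among the $N_i$ is at most $n^2\max_{k\ge n^2}\mathbb P(N=k)\le n^{-1/10}$.

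Outside these exceptional events, define $\theta^\pm$ by $s_{N_i}=\pm\xi_i$ for $i\in I$, with all other signs equal to $1$. The two estimates have the same numerator, since $H_{p,i}=0$ for $i\in I$. Their total weights differ by at least $|I|/2$. Hence

$$
\hat f(\theta^+,0,0)\le(1-cn^{-1/10})\,\hat f(\theta^-,0,0).
$$

Both estimate $(2\pi)^{-1/2}$. So the uniform error is at least $cn^{-1/10}$ with probability tending to one, which contradicts the predicted rate.

## 5 Appendix

**Proof of Lemma 3.1.** Take $x'=x$ in (H2) and integrate over $y'\in[y,y+1]$. Since $f(\theta,\cdot,x)$ is a density, we get $f_p\le1+C$. The kernels are bounded, so $|V_p(f_p)|\le C$.

Only the event $|Z_p|\le h_K$ contributes to the moments. On this event, the point $x'=x-Z_p\theta/\|\theta\|^2$ satisfies $\langle x',\theta\rangle=\langle X,\theta\rangle$ and $\|x'-x\|\le h_K/\|\theta\|$. So $Y$ has conditional density $f(\theta,\cdot,x')$ given $Z_p$. For large $n$, (H2) gives

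$$
|f(\theta,y-h_Hs,x')-f_p|\le C\beta_n(1+|s|^{b_2}),\qquad s\in\mathbb R .
$$

Integrating against $H(s)$ and against $H(s)^2\le C|H(s)|$, and using (H4), we obtain on the same event

$$
\big|\mathbb E[H_p\mid Z_p]-h_Hf_p\big|\le Ch_H\beta_n,\qquad \mathbb E[H_p^2\mid Z_p]\le Ch_H .
$$

Multiply by $K_p\ge0$ and take expectations. The first inequality gives the bound on the mean. The second gives the bound on the second moment, because $V_p(f_p)^2\le CK_p(H_p^2+h_H^2)$. ∎

**Proof of Lemma 3.2.** Put $\lambda=t/(2B)$, so that $|\lambda W|\le1$. Since $e^u\le1+u+u^2$ for $|u|\le1$,

$$
\mathbb Ee^{\lambda W}\le1-\lambda tm+\lambda^2Bm\le e^{-mt^2/(4B)}.
$$

By Markov's inequality and independence, $\mathbb P(\sum_iW_i\ge0)\le(\mathbb Ee^{\lambda W})^n$. ∎

**Proof of Lemma 3.3.** Fix $x\in S_{\mathcal F}$ and $M$ with $\mathbb P(\|X-x\|<M)\ge1/2$. Then $1/2\le\phi_{\theta,x}(M\|\theta\|)\le C\phi(M\|\theta\|)$. By (A2), $\|\theta\|$ is bounded away from zero on $\Theta_{\mathcal F}$, so Lemma 3.1 holds uniformly.

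By (U1) and (A2), $\phi(h)\le Ch$ for small $h$. In particular $\delta_n=o(h_K)$. Define

$$
R_q=C\,\frac{\delta_n}{h_K}\,\mathbf 1\{|Z_q|<2h_K\}+C\,\mathbf 1\{r_n\|X\|>C_0\delta_n\}.
$$

This variable is uniformly bounded. Since $\mathbb P(|Z_q|<2h_K)\le C\phi(2h_K)\le Ch_K$, condition (A3) gives $\mathbb ER_q\le C\delta_n$.

Let $p$ lie in the cell of $q$. The kernels and $f_q$ are bounded, so

$$
|V_p(f_q)-V_q(f_q)|\le C|K_p-K_q|+K_q|H_p-H_q|\le C .
$$

This settles the case $r_n\|X\|>C_0\delta_n$. Otherwise, the definition of the cells, (U4), (2) and (3) give, for large $n$,

$$
|Z_p-Z_q|\le n^{-2}+2r_n\|X\|\le C_1\delta_n<h_K,\qquad |H_p-H_q|\le\frac{C}{n^2h_H}\le C\delta_n . \tag{5}
$$

If $|Z_q|\ge2h_K$, then $K_p=K_q=0$ and the difference vanishes. If $|Z_q|<2h_K$, then (U3) and (5) bound it by $C\delta_n/h_K$. ∎
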